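# COLLAPSE OF THE MAXIMUM LIKELIHOOD ESTIMATOR IN MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

We study the unrestricted maximum likelihood estimator of the reproduction laws of a supercritical $d$-type branching process with growth rate $\rho$, and show that two is a critical number of types. For $d\ge3$ the estimator collapses almost surely on the set of nonextinction. Although its mean is consistent, after $n$ generations it puts mass $1-\rho^{-n+o(n)}$ on one point, and its covariance matrix has trace $\rho^{n+o(n)}$. For $d=1$ there is no collapse. For $d=2$ both behaviors have positive probability. An explicit random variable, built from the Kesten–Stigum limit and the first generations, decides between them whenever it lies outside a deterministic interval.

On étudie l'estimateur du maximum de vraisemblance, sans contrainte, des lois de reproduction d'un processus de branchement surcritique à $d$ types. Pour $d\ge3$, il s'effondre presque sûrement sur l'ensemble de non-extinction : il se concentre en un point et sa covariance croît au même taux exponentiel que la population. Cela ne se produit pas pour $d=1$. Pour $d=2$, les deux comportements ont une probabilité strictement positive.

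## 1. Introduction.

1.1. *Motivation.* Maaouia and Touati [14] observe, in each generation of a supercritical Bienaymé–Galton–Watson process with $d$ types, the total offspring of the particles of each type. They estimate the reproduction means by maximum likelihood and the covariance matrices by a quadratic strong law, and they end by asking which variance estimator is best. The likelihood of their sample has a maximizer among all reproduction laws, and the mean of this maximizer is exactly their estimator. *What does the maximizer itself look like?*

A rough count suggests that the answer depends on $d$. Generation $k$ has about $\rho^k$ parents. The true law gives their total offspring a probability near $\rho^{-dk/2}$, so its likelihood is near $\rho^{-dn^2/4}$. Now put a mass of order $\rho^{-n}$ on each observed total, and the remaining mass on $0$. This law attributes each total to a single parent, at a cost $\rho^{k-n}$. Its likelihood is near $\rho^{-n^2/2}$ for every $d$.

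We prove that no law does substantially better than the better of these two, and that the maximizer behaves like the winner on the exponential scale. The difficulty is that a law chosen after seeing the data can exploit their arithmetic at every scale.

Let us recall the closest results. The maximum likelihood estimator of the mean was obtained from generation totals by Feigin [7] and by Keiding and Lauritzen [11]; see [1, 14] for several types. In the one-type case, Heyde [10] and Dion [4] gave consistent moment estimators of the variance, and [4] treats maximum likelihood for a richer sample. For likelihood estimation of the variance from generation sizes, see [5, 8]. Lockhart [13] showed that these sizes do not permit consistent estimation of the whole law; see [3] for a recent extension. That obstruction does not apply to the covariance matrices, which are estimable [14]. To our knowledge, the collapse and its dependence on $d$ have not been described before.

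1.2. *Assumptions.*

1.2.1. *About the observed sample.* Let $X_n\in\mathbb N^d$ be the $n$th generation, with $X_0=\mathbf 1=(1,\dots,1)$. Let $Y_k^j\in\mathbb N^d$ be the total offspring of the type $j$ particles of generation $k-1$, so that $X_k=\sum_jY_k^j$. As in [14], the variables $Y_k^j$, $k\le n$, $j\le d$, are observed. They generate a $\sigma$-algebra $\mathcal G_n$. Given $\mathcal G_{k-1}$, the $Y_k^j$ are independent with laws $\nu_j^{*X_{k-1}(j)}$.

The likelihood therefore has one factor per type. We fix a type $j$ and write $N_k=X_{k-1}(j)$, $Y_k=Y_k^j$ and

$$
L_n(\mu)=\prod_{k=1}^n\mu^{*N_k}(Y_k),\qquad S_n=\sum_{k=1}^nN_k,\qquad \widehat a_n=S_n^{-1}\sum_{k=1}^nY_k. \tag{1.1}
$$

A *maximum likelihood estimator* (MLE) is any probability $\mu$ on $\mathbb N^d$ that maximizes $L_n$. Its covariance matrix is denoted by $\widehat K_n$.

1.2.2. *About the reproduction laws.*

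ASSUMPTION A-1. Each $\nu_i$ has finite second moments and an invertible covariance matrix.

ASSUMPTION A-2. The matrix $A$ whose columns are the means of the $\nu_i$ is primitive, with spectral radius $\rho>1$.

Write $\nu=\nu_j$, and let $a$ and $K$ be its mean and covariance matrix. By A-1, all coordinates of $a$ are positive. Let $u,v$ be positive right and left eigenvectors of $A$ for $\rho$, with $\langle u,v\rangle=\langle \mathbf 1,v\rangle=1$. We use the classical limit theorem [12], [2, Chapter V]: the martingale $\rho^{-n}\langle v,X_n\rangle$ converges a.s. and in $L^2$ to a variable $W$, we have $\rho^{-n}X_n\to Wu$ a.s., and $\mathbf E=\{W>0\}$ is a.s. the set of nonextinction.

Put $w=Wu(j)/\rho$ and $\bar N_k=w\rho^k$ for real $k$. Chebyshev's inequality and the Borel–Cantelli lemma show that, a.s. on $\mathbf E$,

$$
N_k\sim\bar N_k,\qquad |Y_k-N_ka|\le k\sqrt{N_k}\ \text{ for large }k,\qquad |\widehat a_n-a|=O(n\rho^{-n/2}). \tag{1.2}
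$$

Call generation $k$ *$i$-low* if $Y_k(i)\le N_ka(i)-\sqrt{N_k}$. By the central limit theorem and the martingale strong law, the $i$-low generations have a deterministic positive density, a.s. on $\mathbf E$.

1.3. *Brief description of the main results.* In Section 2 we show that

$$\max L_n=\rho^{-\min(d,2)n^2/4+O(n^{3/2})}.$$

In Section 3 we prove that the exponential growth rate of $\operatorname{tr}\widehat K_n$ can only be zero or that of the population. The first case occurs for $d=1$ and the second for $d\ge3$. Section 4 treats $d=2$, where the outcome depends on the terms of order $n$ in the log-likelihood. Technical proofs are given in two appendices.

1.4. *Notation.*

N1. The symbol $\log$ denotes the logarithm **to base $\rho$**. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the distance to the integer lattice. We set $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\tau=n^{5/6}$.

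N2. Asymptotic statements hold a.s. on $\mathbf E$, for all large $n$ and simultaneously for all MLEs. The positive constants $c,C$ depend only on the reproduction laws and may change from line to line. The constants in $O(\cdot)$ and the meaning of "large" may depend on the trajectory.

N3. We put $\mathcal M=\{b\in\mathbb N^d:b(i)<a(i)\text{ for all }i\}$. This set is finite and contains $0$.

N4. The random integer $k_0$ is such that, for $k\ge k_0$, the middle bound of (1.2) holds and $2\le\bar N_k/2\le N_k\le2\bar N_k$. We also require that, for each $b\in\mathcal M$, the vectors $Y_k-N_kb$, $k\ge k_0$, be distinct and have positive coordinates. Sums over $k$ or $l$ without limits run from $k_0$ to $n$.

## 2. The maximum of the likelihood.

2.1. *First properties of the MLE.* Property (P$_2$) below is the observation of [7, 11].

LEMMA 2.1. *An MLE exists, and every MLE $\mu$ has the following properties.*

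(P$_1$) *Each atom $x$ of $\mu$ satisfies $x\le Y_k$ coordinatewise for some $k\le n$.*

(P$_2$) *The mean of $\mu$ is $\widehat a_n$.*

(P$_3$) *For each atom $x$, some $k\le n$ with $N_k\ge1$ satisfies $\mu^{*(N_k-1)}(Y_k-x)\ge\mu^{*N_k}(Y_k)$.*

PROOF. The function $L_n$ is a homogeneous polynomial of degree $S_n$ in the masses of the finitely many points described in (P$_1$), and $L_n(\nu)>0$. This gives existence and (P$_1$).

Replacing $\mu(x)$ by $e^{\langle s,x\rangle}\mu(x)/M(s)$, where $M(s)$ normalizes, multiplies $L_n$ by $(e^{\langle s,\widehat a_n\rangle}/M(s))^{S_n}$. Differentiation at $s=0$ gives (P$_2$).

At an atom $x$, the Lagrange condition and Euler's identity give

$$\sum_{k\le n:\,N_k\ge1}N_k\,\frac{\mu^{*(N_k-1)}(Y_k-x)}{\mu^{*N_k}(Y_k)}=S_n,$$

which implies (P$_3$). $\square$

From now on $\mu$ is an MLE, $b$ is an atom of largest mass, and $\xi$ has law $\mu$. The symbols $\mathbb P_\mu,\mathbb E_\mu$ refer to independent copies of $\xi$, the data being fixed. Set

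$$
\varepsilon=1-\mu(b),\quad B=\mathbb E_\mu|\xi-b|^2,\quad V(R)=\mathbb E_\mu\min(R^2,|\xi-b|^2),\quad V_k=V(\bar N_k^{1/2}).
$$

Since $\widehat a_n\to a$, Markov's inequality gives $\mu(b)\ge c$ and $|b|\le C$. The Cauchy–Schwarz inequality and (P$_1$) then give

$$
|\widehat a_n-b|^2\le\varepsilon B,\qquad cB\le\operatorname{tr}\widehat K_n\le B=O(\rho^n),\qquad \varepsilon\le V(R)\le B\quad(R\ge1). \tag{2.1}
$$

2.2. *Main result.*

THEOREM 2.2. *Under Assumptions* A-1 *and* A-2, *a.s. on $\mathbf E$,*

$$\log\max L_n=-\frac{\min(d,2)}4\,n^2+O(n^{3/2}).$$

2.3. *Auxiliary results for the proof of Theorem* 2.2. The next three lemmas are proved in Appendix A.

For $b'\in\mathcal M$, let $m_k(b')$ be the least number of terms different from $b'$ in a representation of $Y_k$ as a sum of $N_k$ vectors of $\mathbb N^d$. It equals $1$ for $k\ge k_0$. Define

$$
Z=\max_{b'\in\mathcal M}\ \sum_{k\ge1}\bigl(1-m_k(b')\bigr). \tag{2.2}
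$$

This is finite on $\mathbf E$, and the choice $b'=0$ shows that $Z\ge0$.

LEMMA 2.3. *The following lower bounds hold.*

(P$_4$) $\log L_n(\nu)\ge-\frac d4n^2-\frac d2\,n\log W-Cn$.

(P$_5$) $\log\max L_n\ge-\frac12n^2+Zn-Cn$.

*In particular, every factor of $L_n(\mu)$ is at least $\rho^{-n^2}$.*

For $k_0\le k\le n$, define $h_k,\gamma_k\ge0$ by

$$
\rho^{-h_k}=\max_y\mu^{*\lfloor N_k/2\rfloor}(y),\qquad \mu^{*N_k}(Y_k)=\rho^{-h_k-\gamma_k}.
$$

Thus $h_k$ measures the spread of the fitted law, and $\gamma_k$ measures how badly it misses $Y_k$.

Split $N_k$ copies of $\xi$ into two halves, of sizes $\lfloor N_k/2\rfloor$ and $\lceil N_k/2\rceil$. Suppose that their sum can equal $Y_k$ only on $F'\cup F''$, where $F'$ depends on the first half and $F''$ on the second. Conditioning on the relevant half gives

$$
\rho^{-\gamma_k}\le\mathbb P_\mu(F')+\mathbb P_\mu(F''). \tag{2.3}
$$

Write $\mathbb E_\mu e^{2\pi i\langle\theta,\xi\rangle}=\sqrt{1-\psi(\theta)}\,e^{2\pi i\alpha(\theta)}$. The use of level sets of $\psi$ to bound concentration comes from Esseen [6] and Halász [9], and (P$_7$) is a local form of Esseen's estimate.

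LEMMA 2.4. *The following inequalities hold.*

(P$_6$) $\rho^{-h_k}\le\int_{\mathbb T^d}e^{-\bar N_k\psi/12}\,d\theta$ *and* $\psi(\theta)\ge c\,\mathbb E_\mu\|\langle\theta,\xi-b\rangle\|^2$.

(P$_7$) *For $t\ge0$, the integral of $e^{-t\psi}$ over any ball of radius $1/R$ is at most $CR^{-d}(1+tV(R)/R^2)^{-1/2}$.*

(P$_8$) $\rho^{-\gamma_k}\|\langle\theta,Y_k\rangle-N_k\alpha(\theta)\|^2\le N_k\psi(\theta)$.

The last lemma says that no frequency, even one chosen from the data, fits many generations.

LEMMA 2.5. *There are positive integers $g,J_0$ such that the following hold for integers $J\ge J_0$, with $D_J(\theta)=\min_{1\le q\le J}\|qg\theta\|$.*

(P$_9$) *If $\Sigma$ has law $\nu^{*N}$ and $D_J(\theta)\sqrt N\ge J$, then for every real $\beta$,*

$$\mathbb P\bigl(\|\langle\theta,\Sigma\rangle-\beta\|\le1/(2J)\bigr)\le8/J.$$

(P$_{10}$) *Almost surely on $\mathbf E$, for all large $m$, all $J\le\rho^{\sqrt m}$ and all $(\theta,\alpha)$ with $D_J(\theta)\ge\rho^{-m}$, the inequality*

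$$\|\langle\theta,Y_k\rangle-N_k\alpha\|\ge\frac{\min(1,D_J(\theta)\sqrt{N_k})}{16gJ^3}$$

*fails for at most $Cm/\log J$ indices $k\le m$.*

Given $J$, introduce the decreasing sets $U_k=\{\theta\in\mathbb T^d:D_J(\theta)<\bar N_k^{-1/2}\}$. Let $\psi_k$ be the minimum of $\psi$ outside $U_k$, with $\min\varnothing=\infty$. The set $U_k$ is covered by $CJ^{d+1}$ balls of radius $\bar N_k^{-1/2}$, so

$$
\int_{U_k}e^{-t\psi}\,d\theta\le CJ^{d+1}\bar N_k^{-d/2}(1+tV_k/\bar N_k)^{-1/2}. \tag{2.4}
$$

Let $r\le m\le n$, with $m$ and $J$ as in (P$_{10}$). Apply (P$_8$) and (P$_{10}$) at a point where $\psi_r$ is attained. We obtain

$$
\rho^{-\gamma_k}\le CJ^6\max(\bar N_k,\bar N_r)\,\psi_r\quad\text{for all but }Cm/\log J\text{ indices }k\in[k_0,m]. \tag{2.5}
$$

PROOF OF THEOREM 2.2. The lower bound is Lemma 2.3. For the upper bound, we show that high concentration in one generation forces a poor fit in earlier ones.

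Take $J=\lfloor\rho^{\sqrt n}\rfloor$. For $k_0\le l\le n$, let $r_l$ be the least integer $r\in[k_0,l]$ with $\psi_r\le n^2\rho^{-l}$, and let $r_l=l$ if there is none. Put

$$\eta_l=\tfrac12\log(1+\rho^{l-r_l}V_{r_l}),$$

so that $0\le\eta_l=O(n)$.

If $r_l>k_0$, the integrand in (P$_6$) for generation $l$ is at most $e^{-wn^2/12}$ outside $U_{r_l-1}$. On that set we use (2.4) and $V_r\le\rho V_{r-1}$. If $r_l=k_0$, we cover the torus by $O(1)$ balls of radius $\bar N_{k_0}^{-1/2}$ and use (P$_7$). In both cases,

$$
h_l\ge\tfrac d2r_l+\eta_l-C\sqrt n. \tag{2.6}
$$

Moreover, (2.5) with $m=n$ and $r=r_l$ gives

$$
\gamma_k\ge l-k-7\sqrt n\quad\text{for all but }C\sqrt n\text{ indices }k\in[r_l,l). \tag{2.7}
$$

For $s\ge7\sqrt n$, let $f_l(s)$ be the number of $k\in[k_0,r_l)$ with $\gamma_k\ge l-k-s$. Count the pairs $k<l$ with $l-k\le\gamma_k+s$, first for fixed $k$ and then for fixed $l$. This yields

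$$\sum_k\gamma_k+ns\ge\sum_l\bigl(l-r_l+f_l(s)\bigr)-Cn^{3/2}.$$

Set $\Delta_l=(l-r_l)/2$ if $d=1$, and $\Delta_l=(d/2-1)r_l$ if $d\ge2$. Since $-\log L_n(\mu)\ge\sum_k(h_k+\gamma_k)$, adding (2.6) gives

$$-\log L_n(\mu)\ge\frac{\min(d,2)}4n^2+\sum_l\bigl(\Delta_l+\eta_l+f_l(s)\bigr)-O(ns).$$

All terms in the sum are nonnegative, so $s=7\sqrt n$ proves the theorem. $\square$

Comparing the last inequality with Lemma 2.3, we also obtain

$$
\sum_l\bigl(\Delta_l+\eta_l+f_l(s)\bigr)=O(ns),\qquad\text{uniformly in }s\ge7\sqrt n. \tag{2.8}
$$

## 3. Collapse of the estimator.

3.1. *Main result.* We say that an MLE is *collapsed* if $\varepsilon\le\rho^{-n/2}$.

THEOREM 3.1. *Under Assumptions* A-1 *and* A-2, *the following hold a.s. on $\mathbf E$, for all large $n$.*

(i) *Every collapsed MLE has its mode in $\mathcal M$ and satisfies*

$$\varepsilon=\rho^{-n+O(n^{5/6})},\qquad\operatorname{tr}\widehat K_n=\rho^{\,n+O(n^{5/6})}.$$

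(ii) *Every other MLE satisfies $|\log\varepsilon|+|\log\operatorname{tr}\widehat K_n|=O(n^{5/6})$.*

(iii) *If $d\ge3$, every MLE is collapsed. If $d=1$, no MLE is collapsed.*

REMARK 3.2. Suppose that $d=3$ and that each particle has, independently for each type, one child with probability $0.6$ and none otherwise. Then $\rho=1.8$, $\operatorname{tr}K=0.72$ and $\mathcal M=\{0\}$. The true probability of having no child is $0.064$. Its MLE tends to $1$, and $\operatorname{tr}\widehat K_n=1.8^{\,n+o(n)}$.

3.2. *Auxiliary result for the proof of Theorem* 3.1.

LEMMA 3.3. *If $\varepsilon<n^{-11}$, then $b\in\mathcal M$. If $b\ne a$, then $|\widehat a_n-b|\ge c$ and $\varepsilon B\ge c$.*

PROOF. Suppose that $\varepsilon<n^{-11}$ and $b(i)\ge a(i)$. Choose an $i$-low generation $k\in[5\log n,10\log n]$. A representation of $Y_k$ needs at least $q=\lceil\sqrt{N_k}/b(i)\rceil$ terms different from $b$. Hence $\mu^{*N_k}(Y_k)\le(N_k\varepsilon)^q\le2^{-q}$. Since $q\ge c\sqrt w\,n^{5/2}$, this contradicts Lemma 2.3. The second assertion follows from (2.1), because $b$ is an integer vector and $\widehat a_n\to a$. $\square$

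PROOF OF THEOREM 3.1.

STEP 1—Choice of a scale. Use (2.8) with $s=7\sqrt n$. There is a random constant $\Lambda\ge1$ such that at least half of the indices $l\in[n-\tau,n]$ satisfy $\Delta_l+\eta_l\le\Lambda n^{2/3}$. Use (2.8) again with $s=3\Lambda n^{2/3}$. One of these indices has $f_l(s)=O(\tau)$. Fix it, and put $r=r_l$ and $R=\bar N_r^{1/2}$. Then

$$
V_r\le\rho^{\,r-l+2\Lambda n^{2/3}}\le\rho^{\,r-n+O(\tau)}. \tag{3.1}
$$

The bound on $\Delta_l$ gives

$$
r=n-O(\tau)\ \text{ if }d=1,\qquad r=O(\tau)\ \text{ if }d\ge3. \tag{3.2}
$$

STEP 2—The truncated mean. Let $a_R=b+\mathbb E_\mu[\xi-b;\,|\xi-b|\le R]$. If $N_k$ copies of $\xi$ sum to $Y_k$, then in one of the halves either some term has $|\xi-b|>R$, or the truncated sum deviates from its mean by at least $|Y_k-N_ka_R|/2$. By (2.3) and Chebyshev's inequality,

$$\rho^{-\gamma_k}\le N_kV_r\bigl(R^{-2}+4|Y_k-N_ka_R|^{-2}\bigr).$$

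If $|Y_k-N_ka_R|\ge R$, the right-hand side is at most $10\rho^{k-r}V_r\le\rho^{k-l+s}$. Every such $k\in[k_0,r)$ is therefore counted by $f_l(s)$.

Hence either $r=O(\tau)$, or some $k=r-O(\tau)$ with $k\ge k_0$ has $|Y_k-N_ka_R|<R$. We conclude that

$$
|a_R-a|\le\rho^{-r/2+O(\tau)}, \tag{3.3}
$$

using $|a_R|\le C$ in the first case and (1.2) in the second.

STEP 3—The case $V_r<n^{-11}$. Here $\varepsilon<n^{-11}$, so $b\in\mathcal M$. As $\xi-b$ is integer valued, $|a_R-b|\le V_r$. Thus $|a_R-a|\ge c$, and (3.3) forces $r=O(\tau)$. Now (3.1) gives $\varepsilon\le\rho^{-n+O(\tau)}$. Together with $\varepsilon B\ge c$ and (2.1), this proves that $\mu$ is collapsed and satisfies the estimates in (i).

STEP 4—The case $V_r\ge n^{-11}$. By (3.1), $r=n-O(\tau)$ and $V_r\le\rho^{O(\tau)}$. For $x\in\mathbb N^d$ with $|x-b|>R$, we have $\langle x-b,\mathbf 1\rangle\ge|x-b|/2$. Hence (3.3) and (1.2) give

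$$
\mathbb E_\mu[|\xi-b|;\,|\xi-b|>R]\le C|\widehat a_n-a_R|\le\rho^{-n/2+O(\tau)}. \tag{3.4}
$$

We next bound the atoms of $\mu$. Each coordinate $\xi(i)$ is nonnegative, with second moment at most $C(1+B)$. The inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, shows that a sum of at most $N$ copies falls $t$ or more below its mean with probability at most $\exp(-ct^2/(N(1+B)))$.

For an atom $x$, property (P$_3$) and Lemma 2.3 provide $k$ with $\mu^{*(N_k-1)}(Y_k-x)\ge\rho^{-n^2}$. Consequently,

$$x(i)\le Y_k(i)-(N_k-1)\widehat a_n(i)+Cn\sqrt{N_k(1+B)}=O\bigl(n\rho^{n/2}\sqrt{1+B}\bigr).$$

With (3.4), this gives $B\le V_r+\rho^{O(\tau)}\sqrt{1+B}$, so $B\le\rho^{O(\tau)}$. Lemma 3.3 gives

$$B\ge\varepsilon\ge\min(n^{-11},c/B)\ge\rho^{-O(\tau)}.$$

Thus $\mu$ is not collapsed and satisfies the estimates in (ii).

This proves (i) and (ii). Finally, (3.2) excludes the case of Step 3 when $d=1$, and that of Step 4 when $d\ge3$. $\square$

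## 4. The two-type process.

4.1. *Main result.* When $d=2$, the quadratic terms in (P$_4$) and (P$_5$) agree. Their linear terms are compared by the random variable

$$\Gamma=W\rho^{Z},$$

where $Z$ is defined in (2.2).

THEOREM 4.1. *Let $d=2$, and suppose that Assumptions* A-1 *and* A-2 *hold. There are deterministic constants $C$ and $0<c_0\le C_0<\infty$ with the following properties.*

(iv) *Almost surely on $\mathbf E$, for all large $n$,*

$$\Bigl|\log\max L_n+\tfrac12n^2-n\max(Z,-\log W)\Bigr|\le Cn.$$

(v) *Almost surely on $\mathbf E\cap\{\Gamma>C_0\}$, every MLE is collapsed for all large $n$.*

(vi) *Almost surely on $\mathbf E\cap\{\Gamma<c_0\}$, no MLE is collapsed once $n$ is large.*

(vii) *The events in* (v) *and* (vi) *both have positive probability.*

In particular, for every process with at least two types satisfying A-1 and A-2, $(\operatorname{tr}\widehat K_n)^{1/n}\to\rho$ with positive probability.

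4.2. *Auxiliary results for the proof of Theorem* 4.1. These two lemmas are proved in Appendix B. It is essential that their constants are deterministic.

LEMMA 4.2. *If $d=2$ and the MLE $\mu$ is not collapsed, then $\log L_n(\mu)\le-\frac12n^2-n\log W+Cn$.*

LEMMA 4.3. *If $d=2$ and the MLE $\mu$ is collapsed, then $\log L_n(\mu)\le-\frac12n^2+Zn+Cn$.*

PROOF OF THEOREM 4.1. Lemmas 2.3, 4.2 and 4.3 give (iv). If an MLE is not collapsed, (P$_5$) and Lemma 4.2 give $\log\Gamma\le C$. If an MLE is collapsed, (P$_4$) and Lemma 4.3 give $\log\Gamma\ge-C$. This proves (v) and (vi).

Under $\nu_i$, the variable $\langle v,x\rangle$ is nonconstant with mean $\rho v(i)$. So there is $\rho_1>\rho$ such that each $\nu_i$ has an atom with $\langle v,x\rangle\ge\rho_1v(i)$. Therefore $\mathbb E(W\mid\mathcal G_m)\ge(\rho_1/\rho)^m$ with positive probability, for every $m$. Thus $W$ is unbounded, and so is $\Gamma\ge W$.

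To obtain small values of $\Gamma$, call generation $k$ *free* if $Y_k\in N_k\mathcal M$. Then $Z$ is at most the number of free generations. Tilt each $\nu_i$ by $e^{-s\langle v,x\rangle}$, which strictly lowers the mean of $\langle v,x\rangle$. For small $s>0$, the tilted process has growth rate $\rho_2\in(1,\rho)$, and its $j$th mean is not in $\mathcal M$.

Apply the limit theorem and (1.2) to the tilted process. There is a constant $z$ such that, for every large $m$, the event

$$F_m=\{\text{at most }z\text{ generations }k\le m\text{ are free, and }m\le X_m(i)\le z\rho_2^m\text{ for all }i\}$$

has positive tilted probability. The two models are equivalent on $\mathcal G_m$, so $\mathbb P(F_m)>0$.

Return to the original model. The variable $\inf_{t\ge0}\rho^{-t}X_t(j)$ is superadditive in the initial population. By the limit theorem and the Markov property, it is positive with positive probability for some initial population. Consequently, given $F_m$,

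$$I_m=\inf_{t\ge0}\rho^{-t}X_{m+t}(j)\longrightarrow\infty\quad\text{in probability.}$$

Given $F_m$, Chebyshev's inequality bounds the probability that $I_m\ge M$ and some later generation is free by $\sum_{t\ge0}C/(M\rho^t)$. Markov's inequality gives $W\le m(\rho_2/\rho)^m$ with conditional probability tending to $1$. For large $m$ we thus have survival and $\Gamma\le\rho^zm(\rho_2/\rho)^m$ with positive probability. This proves (vii). $\square$

**Conclusion.** The likelihood that gives a consistent estimator of the means gives an exponentially divergent estimator of the covariances. On the set of nonextinction, this happens almost surely for $d\ge3$, and with probability strictly between $0$ and $1$ for $d=2$. We have not determined the outcome when $d=2$ and $c_0\le\Gamma\le C_0$. Absence of collapse is a statement on the exponential scale, and does not assert consistency.

## APPENDIX A: PROOFS OF LEMMAS 2.3, 2.4 AND 2.5

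PROOF OF LEMMA 2.3. For small $c$ and all $N\ge1$, the function $q_N(y)=cN^{-d/2}e^{-|y-Na|/\sqrt N}$ has sum at most $1$ over $\mathbb Z^d$. The product of the ratios $q_{N_k}(Y_k)/\nu^{*N_k}(Y_k)$ over the $k\le n$ with $N_k\ge1$ is therefore a nonnegative supermartingale, and is a.s. bounded. By the martingale strong law, the averages of $|Y_k-N_ka|/\sqrt{N_k}$ have upper limit at most $\sqrt{\operatorname{tr}K}$. This proves (P$_4$).

Let $b'$ attain the maximum in (2.2). Write $m_k=m_k(b')$ and $x_k=Y_k-(N_k-m_k)b'\in\mathbb N^d$. Consider

$$\mu'=p\,\delta_{b'}+S_n^{-1}\Bigl(\delta_0+\sum_{k=1}^n\delta_{x_k}\Bigr),\qquad p=1-\frac{n+1}{S_n}.$$

For $k<k_0$, the $k$th factor of $L_n(\mu')$ is at least $p^{N_k}S_n^{-m_k}$: if $m_k\ge1$, use $x_k$ once and $0$ exactly $m_k-1$ times. For $k\ge k_0$ it is at least $p^{N_k}N_k/S_n\ge c\,p^{N_k}\rho^{k-n}$. We have $p^{S_n}\ge e^{-2n}$, $\log S_n=n+O(1)$ and

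$$
\sum_{k=k_0}^n(n-k)=\tfrac12n^2-(k_0-\tfrac12)n+O(1). \tag{A.1}
$$

Multiplying the factors proves (P$_5$). $\square$

PROOF OF LEMMA 2.4. The first part of (P$_6$) is Fourier inversion, with $\lfloor N_k/2\rfloor\ge\bar N_k/6$. For the second, write $\psi(\theta)=\mathbb E_\mu[1-\cos2\pi\langle\theta,\xi-\xi'\rangle]$, keep the event $\xi'=b$, and use $1-\cos2\pi y\ge8\|y\|^2$.

For (P$_7$) we may assume $tV(R)>0$. Put $\omega_x=\min(1,|x-b|^2/R^2)$ and $\Omega=\sum_x\mu(x)\omega_x=V(R)/R^2$. By (P$_6$) and Jensen's inequality,

$$e^{-t\psi(\theta)}\le\sum_{x\ne b}\frac{\mu(x)\omega_x}{\Omega}\exp\bigl(-ct\Omega\|\langle\theta,x-b\rangle\|^2/\omega_x\bigr).$$

On a chord of the ball parallel to $x-b$, the last exponential has integral at most

$$\Bigl(\frac2R+\frac1{|x-b|}\Bigr)\sqrt{\frac{\pi\omega_x}{ct\Omega}}\le\frac{C}{R\sqrt{t\Omega}}.$$

Integrate over the chords, and combine with the trivial bound $CR^{-d}$.

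Finally, a sum $\Sigma$ of $N$ copies of $\xi$ satisfies

$$8\,\mathbb E_\mu\|\langle\theta,\Sigma\rangle-N\alpha(\theta)\|^2\le1-(1-\psi(\theta))^{N/2}\le N\psi(\theta).$$

If the two halves sum to $Y_k$, one of them carries at least half of the distance appearing in (P$_8$). Markov's inequality and (2.3) give the result. $\square$

PROOF OF LEMMA 2.5. By A-1, the differences of atoms of $\nu$ generate a group containing $g\mathbb Z^d$ for some $g\ge1$. Hence its characteristic function satisfies $|\widehat\nu(\theta)|\le\exp(-c\|g\theta\|^2)$.

Under the hypothesis of (P$_9$), $|\widehat\nu(q\theta)|^N\le e^{-cJ^2}\le1/J$ for $1\le q\le J$, if $J_0$ is large. The Fejér kernel $\sum_{|q|<J}(1-|q|/J)e^{2\pi iqy}$ is nonnegative, and is at least $4J/\pi^2$ when $\|y\|\le1/(2J)$. Its expectation at $y=\langle\theta,\Sigma\rangle-\beta$ is at most $3$. This proves (P$_9$).

Next, let $N\ge16g^2J^4$ and $t=D_J(\theta)\sqrt N>0$. We claim that

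$$
\mathbb P\Bigl(\|\langle\theta,\Sigma\rangle-\beta\|\le\frac{\min(1,t)}{4gJ^3}\Bigr)\le\frac8J. \tag{A.2}
$$

For $t\ge J$ this follows from (P$_9$). Otherwise, let $q$ attain $D_J(\theta)$ and put $q'=qg\lceil J/t\rceil\le2gJ^2/t$. Modulo $\mathbb Z^d$, the vector $q'\theta$ has length between $J/\sqrt N$ and $2J/\sqrt N\le1/(2gJ)$. Thus $D_J(q'\theta)\sqrt N\ge J$, and (P$_9$) for $(q'\theta,q'\beta)$ gives (A.2).

Take the grid of mesh $1/\lceil\rho^{3m}\rceil$ in $\mathbb T^{d+1}$. Fix $J$ and a grid point $(\theta,\alpha)$ with $D_J(\theta)>0$. Call $k\le m$ exceptional if $N_k\ge16g^2J^4$ and the event in (A.2) occurs with $(N,\Sigma,\beta)=(N_k,Y_k,N_k\alpha)$. By successive conditioning, the probability of at least $s$ exceptional indices is at most $2^m(8/J)^s$.

Take $J_0\ge64$ and $s=\lceil Cm/\log J\rceil$ with $C$ large. These bounds are then summable over the grid, over $J\le\rho^{\sqrt m}$ and over $m$, so the Borel–Cantelli lemma applies. On $\mathbf E$, only $4\log J+O(1)\le5m/\log J$ indices have $N_k<16g^2J^4$.

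Moving an arbitrary $(\theta,\alpha)$ to the nearest grid point changes $\langle\theta,Y_k\rangle-N_k\alpha$ by $O(\rho^{-2m})$ and $D_J(\theta)$ by $O(J\rho^{-3m})$. When $D_J(\theta)\ge\rho^{-m}$, both errors are absorbed by replacing $4gJ^3$ with $16gJ^3$. This proves (P$_{10}$). $\square$

## APPENDIX B: PROOFS OF LEMMAS 4.2 AND 4.3

PROOF OF LEMMA 4.2. By Theorem 3.1, both $B$ and $1/\varepsilon$ are at most $\rho^{O(\tau)}$. We now fix a *constant* $J$ so large that (2.5) has at most $m/8$ exceptions, and define $U_k,\psi_k$ with this $J$.

Let $k_1$ be the largest integer, possibly negative, with $\bar N_{k_1}\le1$. Then $U_{k_1}=\mathbb T^2$. For $k_1<k\le n$, put

$$t_k=\log^+\frac1{\bar N_k\psi_k},\qquad T=\sum_{k_1<k\le n}\lfloor t_k\rfloor.$$

These numbers are finite, since (2.5) gives $\psi_n>0$. The sequence $k+t_k$ is nondecreasing.

STEP 1—Lower bound on the $\gamma_k$. For an integer $s$ with $1\le s\le\max t_k$, let $m$ be the last index with $t_m\ge s$. Suppose that $m\ge m_0$, where $m_0$ is a large random integer independent of $n$. By (2.5) with $r=m$, we have $\gamma_k+C\ge s$ for at least

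$$\tfrac78m-k_0\ge\tfrac34(m-k_1)\ge\tfrac34\#\{k:t_k\ge s\}$$

indices. The levels $s$ with $m<m_0$ lie in $(t_{m_0},t_{m_0}+m_0-k_1]$, and contribute $O(1)$ to $T$. Summing over $s$, we get

$$
\sum_k\gamma_k\ge\tfrac34T-Cn. \tag{B.1}
$$

STEP 2—Lower bound on the $h_l$. Divide the torus into $U_l$ and the sets $U_{k-1}\setminus U_k$, $k_1<k\le l$. On the $k$th set, $\bar N_l\psi\ge\rho^{l-k-t_k}$. Use this for one half of the exponent in (P$_6$), and (2.4) for the other half. We obtain

$$
\bar N_l\rho^{-h_l}\le C\sum_{k_1<k\le l}V_k^{-1/2}\rho^{(l-k)/2}\exp(-c\rho^{l-k-t_k}). \tag{B.2}
$$

The contribution of $U_l$ is absorbed in the term $k=l$.

Put $n_1=n^{9/10}$. Let $\sigma_l=\varepsilon$ for $l<n_1$ and $\sigma_l=V_{l/2}$ for $l\ge n_1$. Then $\sigma_l/V_k\le\rho^{(l-k)/4}$ for every term of (B.2). Indeed, $V_k\ge\sigma_l$ unless $l\ge n_1$ and $k<l/2$, and in that case $\sigma_l/V_k\le B/\varepsilon\le\rho^{O(\tau)}$.

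For $k_1<l\le n$, define

$$y_l=\#\{k\in(k_1,l):k+t_k\ge l\},\qquad \tilde y_l=\max_{0\le i<l-k_1}(y_{l-i}-8i).$$

We have $y_{k_1+1}=0$ and $y_{l+1}\le y_l+1$, and the sum of all the $y_l$ is at most $T$.

Fix an integer $s\ge1$. On a maximal interval $I$ of $\{l:y_l\ge s\}$, we have $y_l<s+|I|$. So $\{l:\tilde y_l\ge s\}$ is covered by these intervals, each extended to the right by $|I|/8$. Summing over $s$ gives $\sum_l\tilde y_l\le9T/8$.

Group the terms of (B.2) according to $i=\max(0,\lceil l-k-t_k\rceil)$. Then $k\le l-i\le k+t_k$, so monotonicity gives

$$l-k\le i+y_{l-i}\le9i+\tilde y_l.$$

For $i\ge1$, the exponential factor is at most $\exp(-c\rho^{i-1})$. Summing first over $k$ and then over $i$, we find

$$\bar N_l\rho^{-h_l}\le C\sigma_l^{-1/2}\rho^{5\tilde y_l/8}.$$

Since $\frac58\cdot\frac98\cdot\frac43=\frac{15}{16}$, this and (B.1) imply

$$\log L_n(\mu)\le-\sum_l\log\bar N_l+\tfrac12\sum_l\log(1/\sigma_l)-\tfrac1{16}\sum_k\gamma_k+Cn.$$

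The first sum on the right gives the main terms of the lemma. It remains to prove that

$$
\sum_l\log(1/\sigma_l)\le\tfrac18\sum_k\gamma_k+Cn. \tag{B.3}
$$

STEP 3—Proof of (B.3). For $l\ge n_1$, put $R=\bar N_{l/2}^{1/2}$.

Suppose first that $b\ne a$. Since $B/R\to0$, Lemma 3.3 gives

$$c\le\mathbb E_\mu[|\xi-b|;\,|\xi-b|\le R]\le(\varepsilon\sigma_l)^{1/2}.$$

The left-hand side of (B.3) is then at most $(2n_1-n)\log(1/\varepsilon)+Cn\le Cn$.

Suppose now that $b=a$. Then $\varepsilon\ge n^{-11}$, so the indices $l<n_1$ contribute $o(n)$. Let $l\ge n_1$, let $k\in[l/8,l/4]$ be $1$-low, and put $\chi=\min(\xi(1)-a(1),R)$. We have

$$\chi\ge-a(1),\qquad\mathbb E_\mu\chi^2\le\sigma_l,\qquad\mathbb E_\mu\chi\ge-|\widehat a_n-a|-B/R\ge-\frac1{4\sqrt{N_k}}.$$

If $N_k$ copies of $\xi$ sum to $Y_k$, the corresponding copies of $\chi$ in one of the halves sum to at most $-\sqrt{N_k}/2$. Take $s=1/(8\sigma_l\sqrt{N_k})$. This tends to $0$, so $e^{-s\chi}\le1-s\chi+s^2\chi^2$. By (2.3),

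$$\rho^{-\gamma_k}\le2\exp\bigl(-s\sqrt{N_k}/4+s^2N_k\sigma_l\bigr)=2e^{-1/(64\sigma_l)}.$$

There are at least $cl$ such indices $k$. Therefore

$$\frac1{\sigma_l}\le\frac Cl\sum_{l/8\le k\le l/4}(\gamma_k+1),\qquad\text{and so}\qquad\sum_{n_1\le l\le n}\frac1{\sigma_l}\le C\sum_k(\gamma_k+1).$$

Since $\log x\le\delta x+C_\delta$ for every $\delta>0$, (B.3) follows. $\square$

The proof of Lemma 4.3 needs one more property of the data. What matters in it is that the exponent $1.1$ exceeds $1$.

LEMMA B.1. *Let $d=2$, $b\in\mathcal M$ and $z_k=Y_k-N_kb$. Put $J_m=\lceil C_1(n/m)^3\rceil$, where $C_1$ is a sufficiently large deterministic constant. Let $G_m$ be the set of $\theta\in\mathbb T^2$ for which*

$$
\|\langle\theta,z_k\rangle\|\le1/(2J_m) \tag{B.4}
$$

*holds for at least $0.95m$ indices $k\le n$. Almost surely on $\mathbf E$, for all large $n$ and all integers $m\in[\sqrt n,n]$, the measure of $G_m$ is at most $\rho^{-1.1m}$.*

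PROOF. Write $J=J_m$ and $F=\{\theta:D_J(\theta)<\rho^{-0.45m}\}$. Note that $\log J=o(m)$.

Fix $\theta\notin F$, and let $s=\lceil0.04m\rceil$. By (P$_9$), the probability that at least $s$ indices satisfy both (B.4) and $N_k\ge J^2\rho^{0.9m}$ is at most

$$\binom ns(8/J)^s\le(200e/C_1)^s\le\rho^{-3m}.$$

By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, the set of such $\theta$ has measure at most $\rho^{-2m}$ for all large $n$ and all $m$ in the stated range. On $\mathbf E$, at most $0.91m$ indices have $N_k<J^2\rho^{0.9m}$. So this set contains $G_m\setminus F$.

The set $F$ is covered by $CJ^3$ squares of side $2\rho^{-0.45m}$. Consider a horizontal segment across one of them. Put $\ell=\lceil\log(2J)\rceil$, and now let $s=\lceil0.49m/\ell\rceil$. A point of $G_m$ satisfies (B.4) for $s$ indices $k\ge0.46m$ whose gaps are at least $\ell$. Since $z_k(1)\sim(a(1)-b(1))\bar N_k$, the corresponding frequencies $z_k(1)$ exceed $\rho^{0.45m}$, and their successive ratios are at least $J$.

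Within an interval of length $t\ge1/z$, a condition $\|z\theta(1)+\beta\|\le1/(2J)$ confines $\theta(1)$ to at most $3zt$ intervals of length $1/(Jz)$. By iteration, a given choice of $s$ indices retains at most a fraction $(3/J)^s$ of the segment. Since $n/m\le J^{1/3}$, all choices together retain at most a fraction

$$\binom ns(3/J)^s\le(17\ell J^{-2/3})^s\le\rho^{-\ell s/2}\le\rho^{-0.245m},$$

if $C_1$ is large. The measure of $G_m$ is thus at most $\rho^{-2m}+CJ^3\rho^{-1.145m}\le\rho^{-1.1m}$. $\square$

PROOF OF LEMMA 4.3. Let $\kappa$ be the least positive integer with $\bar N_n\varepsilon\le\rho^\kappa$. By Theorem 3.1, $\kappa=O(\tau)$ and $b\in\mathcal M$. Call $k\in[k_0,n]$ *late* if $k>n-2\kappa$, and *early* otherwise. Put

$$z_k=Y_k-N_kb,\qquad\lambda_k=\bar N_n\,\mu(b+z_k)\le\rho^\kappa,\qquad H=\sum_{k\text{ late}}h_k.$$

STEP 1—Decomposition. For $k<k_0$, the $k$th factor of the likelihood is at most $(N_k\varepsilon)^{m_k(b)}\le\rho^{-m_k(b)n+O(\tau)}$. For early $k$, a representation of $Y_k$ has either one term or at least two terms different from $b$. Hence

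$$\mu^{*N_k}(Y_k)\le N_k\mu(b+z_k)+(N_k\varepsilon)^2\le4\rho^{k-n}(1+\lambda_k).$$

With (A.1), this gives

$$
\log L_n(\mu)\le-\tfrac12n^2+Zn+Cn+\sum_{k\text{ early}}\log^+\lambda_k+\sum_{k\text{ late}}(n-k-\gamma_k)-H. \tag{B.5}
$$

Properties (P$_6$) and (P$_7$), with $R=1$, give $\rho^{-h_k}\le C(\bar N_k\varepsilon)^{-1/2}$. If $\kappa\ge2$, then $\bar N_n\varepsilon>\rho^{\kappa-1}$, and summing over the last $\kappa$ generations gives

$$
H\ge\kappa^2/4-C\kappa. \tag{B.6}
$$

This bound is trivial for $\kappa=1$.

STEP 2—Late generations. We return to the indices $r_l$ of Section 2. The number of pairs $k<l$ of late generations is $\sum_{k\text{ late}}(n-k)$.

If $r_l\ge n/2$, then $h_l\ge n/3$ by (2.6). Such indices $l$ account for at most $6\kappa H/n$ pairs. By (2.7), all but $C\kappa\sqrt n$ of the remaining pairs satisfy $l-k\le\gamma_k+7\sqrt n$. Counting these for fixed $k$, we obtain

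$$
\sum_{k\text{ late}}(n-k-\gamma_k)\le C\kappa\sqrt n+6\kappa H/n. \tag{B.7}
$$

STEP 3—Early generations. Order the early $\lambda_k$ as $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$, and let $m\ge\sqrt n$. For $\theta\notin G_m$, inequality (B.4) fails for at least $m/20$ of the $m$ leading indices. The $z_k$ are distinct, so (P$_6$) gives

$$\bar N_{n-i}\,\psi(\theta)\ge c\rho^{-i}\lambda_{(m)}\,m/J_m^2.$$

By Lemma B.1 and (P$_6$), there is therefore a deterministic $C_2\ge1$ such that, for integers $i\ge0$,

$$\rho^i\le\frac{\lambda_{(m)}}{C_2J_m^2}\quad\Longrightarrow\quad\rho^{-h_{n-i}}\le\rho^{-1.1m}+\rho^{-2m}\le\rho^{-21m/20}.$$

Count the pairs $(i,m)$, $m\ge\sqrt n$, satisfying the condition on the left. Each has $i\le\kappa$, so generation $n-i$ is late. For fixed $i$ there are at most $\frac{20}{21}h_{n-i}$ pairs. For fixed $m$ there are at least $\log^+\lambda_{(m)}-\log(C_2J_m^2)$.

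We have $\sum_{m\le n}\log(C_2J_m^2)\le Cn$, and the ranks $m<\sqrt n$ contribute at most $\kappa\sqrt n$ to the early sum. Thus

$$
\sum_{k\text{ early}}\log^+\lambda_k\le\tfrac{20}{21}H+\kappa\sqrt n+Cn. \tag{B.8}
$$

Insert (B.7) and (B.8) in (B.5). Since $\kappa=o(n)$,

$$\log L_n(\mu)\le-\tfrac12n^2+Zn+Cn+C\kappa\sqrt n-H/25.$$

By (B.6), the last two terms together are at most $C\kappa\sqrt n-\kappa^2/100$, which is at most a deterministic multiple of $n$. $\square$
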